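# Rank-Breaking in Preference-based Reinforcement Learning: Limits to the Benefit of Multiple Options

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much online preference-based reinforcement learning (PbRL) gains from rankings of up to $K$ actions when the reward model is fitted by rank-breaking (RB), that is, on all pairs of each ranking. Lee, Yi and Oh [1] state that their algorithm M-AUPO with the RB loss has suboptimality gap $\tilde O\big(\frac dT\sqrt{\sum_t 1/|S_t|}\big)$ whenever $K^2\lesssim d$. Here $d$ is the feature dimension, $T$ the number of rounds and $S_t$ the offered set.

We first show that this statement is false. On an explicit instance, the algorithm offers $K$ actions in almost every round and still has the pairwise gap $\Omega(d/\sqrt T)$.

We then determine what the RB loss can achieve with the best assortment rule, among all rules that are non-adaptive or have an asymptotically stable design. For bounded rewards, context-dependent action sets and $K\le d$, the optimal worst-case gap is $\Theta\big(d/\sqrt{\min\{K,\sqrt d\}\,T}\big)$, with no logarithmic factors. The benefit of multiple options therefore ends at $K\asymp\sqrt d$, where the gap is $d^{3/4}/\sqrt T$. We also find the optimal rate for every normalization $|S_t|^{-\alpha}$ of the loss with $0\le\alpha\le2$. Only $\alpha=1$ keeps the full benefit, and the normalization of InstructGPT keeps none in the worst case.

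## 1 Introduction

Reward models for language model alignment are often trained on rankings of several answers to one prompt. A common procedure splits each ranking into pairs and sums their logistic losses [2, 3]. These pairs are dependent: a ranking of $k$ actions supplies about $k^2$ loss terms, but only about $k$ units of information.

Lee, Yi and Oh [1] study online PbRL under the Plackett–Luce (PL) model and give guarantees that improve with the size of the offered set. Their Theorem 1 concerns the PL likelihood. Their Theorem 2 asserts the same leading term for the RB loss when $K^2\lesssim Bd$, where $B$ bounds the parameter norm. They recommend the RB version, and present its guarantee as an explanation for the success of rank-breaking in practice. The restriction on $K$ enters through a concentration argument, so one might expect a finer analysis to remove it. This leads to our question:

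> *How much of the benefit of multiple options can a rank-breaking learner keep, if it is free to choose its assortments?*

**Table 1.** Leading terms of the suboptimality gap. The RB loss of a ranking of $k$ actions is multiplied by $w_k$. Our results assume $K\le d$.

| | Loss | Assortment rule | Result |
|---|---|---|---|
| [1, Theorem 1] | PL | M-AUPO | $\tilde O\big(\frac dT\sqrt{\sum_t1/\lvert S_t\rvert}\big)$ |
| [1, Theorem 2] | RB, $w_k=1$ | M-AUPO, $K^2\lesssim Bd$ | the same bound is claimed |
| [1, Theorem 3] | any | any | $\Omega\big(d/(K\sqrt T)\big)$ |
| **Theorem 3** | RB, $w_k=1$ | M-AUPO, which offers $K$ actions | $\Omega(d/\sqrt T)$ |
| **Theorems 1, 2** | RB, $w_k=1$ [1] | best stable rule | $\Theta\big(d/\sqrt{\min\{K,\sqrt d\}T}\big)$ |
| **Theorems 1, 2** | RB, $w_k=1/(k-1)$ [5] | best stable rule | $\Theta(d/\sqrt{KT})$ |
| **Theorems 1, 2** | RB, $w_k=1/\binom k2$ [2] | best stable rule | $\Theta(d/\sqrt T)$ |

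Our contributions are as follows.

- **A barrier at $K\asymp\sqrt d$.** With the unweighted RB loss, no stable assortment rule beats $d^{3/4}/\sqrt T$, even if the rule is told the context distribution and the true parameter.
- **Matching bounds for every normalization.** The upper and lower bounds agree up to a factor depending only on $\alpha$. The upper bound uses an online rule that does not know the context distribution.
- **A counterexample.** Theorem 2 of [1], and the confidence bound behind it, fail within their stated range by a factor polynomial in $d$. The PL guarantee of [1] is not contradicted.
- **No benefit in active learning.** For the worst-case gap of [1, Appendix G.2], every learner suffers $\Omega(d/\sqrt T)$, whatever its loss and however large $K$ is (Appendix E).

## 2 Related Works

**Rank-breaking.** Azari Soufiani et al. [4] study which breakings are consistent. Hajek, Oh and Xu [5] analyze full breaking with weights $1/(k-1)$. Khetan and Oh [6] develop weights for partial rankings and show that the choice matters for heterogeneous data. The same issue is familiar for composite likelihoods with unequal clusters, where the sandwich covariance is the standard tool [7]. Zhu, Jiao and Jordan [3] and Han and Xu [8] compare the asymptotic variances of RB and PL estimators. Goswami [9] shows that the PL Fisher matrix and the all-pairs Hessian agree within a factor $K-1$.

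Thus it is known that poor weights lose efficiency on a given data set. In online PbRL the learner chooses the data, and could try to avoid the loss by changing the sizes and contents of its assortments. We quantify the loss that remains after this optimization.

**Design for policy learning.** Our upper bound uses a greedy design in the style of Wynn [10] and Zanette et al. [11], with a dispersion criterion close to that of [1]. Our stability condition is modeled on that of Lai and Wei [12]. Das et al. [13] study the worst-case gap for pairwise feedback.

## 3 Problem Setting and Preliminaries

**Notations.** We write $\mu(u)=1/(1+e^{-u})$ and $\|v\|_A^2=v^\top Av$, and let $\Phi$ be the standard normal distribution function. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $2\le K\le d$.

We follow the protocol of [1]. A context $x$ has a finite action set $\mathcal A_x$ with at least two elements; dependence on $x$ is allowed by [1, footnote 1]. Rewards are $r(x,a)=\phi(x,a)^\top\theta^\star$, where $\|\phi(x,a)\|_2\le1$ and $\theta^\star\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$.

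In round $t$, the learner sees an independent context $x_t\sim\rho$ and offers $S_t\subseteq\mathcal A_{x_t}$ with $2\le|S_t|\le K$. It observes a PL ranking of $S_t$. Equivalently, it observes the increasing order of independent exponential variables with rates $e^{r(x_t,a)}$. After $T$ rounds it returns a policy $\hat\pi$, whose gap is
$$\mathrm{SubOpt}(T)=\mathbb E_{x\sim\rho}\Big[\max_a r(x,a)-r(x,\hat\pi(x))\Big].$$

Let $z_{ab}=\phi(x,a)-\phi(x,b)$, and let $\bar\phi$ be the mean feature of $S$. The *scatter matrix* of $S$ is
$$\Sigma(x,S)=\sum_{a\in S}(\phi(x,a)-\bar\phi)(\phi(x,a)-\bar\phi)^\top=\frac1{|S|}\sum_{\{a,b\}\subseteq S}z_{ab}z_{ab}^\top .$$
We abbreviate $\Sigma_t=\Sigma(x_t,S_t)$.

### 3.1 Rank-Breaking Learners

**Definition 1 (RB learner of order $\alpha$).** Fix $\alpha\in[0,2]$ and weights $w_k\in[k^{-\alpha},4k^{-\alpha}]$. Put $\omega_k=kw_k$ and
$$\ell_t(\theta)=-w_{|S_t|}\sum_{a\succ b}\log\mu(z_{ab}^\top\theta),$$
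where the sum runs over all pairs of $S_t$, ordered as in the observed ranking. The learner selects assortments by some rule, computes $\hat\theta\in\arg\min_\Theta\sum_t\ell_t$, and returns the greedy policy for $\hat\theta$.

The three weightings in Table 1 have orders $0$, $1$ and $2$. Define
$$\mathsf H=\frac1T\sum_t\nabla^2\ell_t(\theta^\star),\qquad \mathsf G=\frac1T\sum_t\mathrm{Cov}\big(\nabla\ell_t(\theta^\star)\mid x_t,S_t\big),\qquad \mathsf V=\mathsf H^{-1}\mathsf G\mathsf H^{-1}.$$
These matrices depend on the rankings only through the chosen assortments. Let $\mathcal F_0$ be generated by all the contexts and the learner's internal randomness.

**Definition 2 (Oblivious and stable rules).** A rule is *oblivious* if its assortments do not depend on the rankings. It is *stable*, along a sequence of problems indexed by $T$, if $\mathsf H-\mathbb E[\mathsf H\mid\mathcal F_0]$ and $\mathsf G-\mathbb E[\mathsf G\mid\mathcal F_0]$ tend to zero in probability.

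Every oblivious rule is stable. So is every adaptive rule for which $\mathsf H$ and $\mathsf G$ converge to deterministic limits.

### 3.2 M-AUPO with the RB Loss

The algorithm of [1] uses $w_k=1$ and replaces exact minimization by online mirror descent. It starts from $H_1=\lambda I$ and any $\hat\theta_1\in\Theta$, with step size $\eta=(1+3\sqrt2B)/2$.

In round $t$, the *score* of a pair with feature difference $z$ is $\dot\mu(z^\top\hat\theta_t)\|z\|^2_{H_t^{-1}}$. Let $f_t(S)$ be the total score of the pairs in $S$, divided by $|S|$. The algorithm starts from a pair of largest score. It then repeatedly adds the action that maximizes $f_t$, stopping when $|S|=K$ or when $f_t$ would decrease.

The pairs of the observed ranking are processed one at a time. A pair whose loss has gradient $g$ at the current iterate $\theta$ gives the update
$$\theta^+=\arg\min_{\theta'\in\Theta}\ g^\top\theta'+\tfrac1{2\eta}\|\theta'-\theta\|^2_{\tilde H}.\tag{1}$$
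Here $\tilde H$ is $H_t$ plus $\eta$ times the sum of the Hessians of this round's pairs up to the current one. Finally, $H_{t+1}$ is $H_t$ plus the Hessians of all pairs of the round. Each Hessian is evaluated at one of the round's iterates. The output policy is greedy for $\hat\theta_{T+1}$.

## 4 Capped-RB: Maximizing Dispersion with a Size Cap

Define the *effective number of options*
$$K_\alpha=\begin{cases}\min\{K,\ d^{1/(2-\alpha)}\},&0\le\alpha\le1,\\ K^{2-\alpha},&1\le\alpha\le2.\end{cases}$$
The size cap is $K'=\lceil K_\alpha\rceil$ for $\alpha\le1$, and $K'=K$ for $\alpha>1$. Let $k_x=\min\{K',|\mathcal A_x|\}$.

**Algorithm 1 (Capped-RB).**

1. Set $A_1=8K^2I$.
2. In round $t$, offer a set $S_t$ that maximizes $\mathrm{tr}(A_t^{-1}\Sigma(x_t,S))$ among sets of size $k_{x_t}$. Put $A_{t+1}=A_t+\omega_{|S_t|}\Sigma_t$.
3. Return the policy of Definition 1.

This rule is oblivious. It serves to show that our lower bound is attained, and we do not optimize its running time.

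## 5 Main Results

### 5.1 Suboptimality Gap of Capped-RB

**Theorem 1 (Upper bound).** Let $B=2$ and $\alpha\in[0,2]$. For every instance with $\|\theta^\star\|_2\le1$, Capped-RB satisfies
$$\mathbb E\,\mathrm{SubOpt}(T)\le \frac{Cd}{\sqrt{K_\alpha T}}+\frac{C'}T.$$
Here $C$ is absolute, and $C'$ depends on $(d,K,\rho,\phi)$ but not on $T$ or $\theta^\star$.

**Discussion of Theorem 1.** The proof is in Appendix A. It avoids the usual logarithm by applying the elliptical potential argument on dyadic time intervals. It also shows that if every context has at least $K$ actions, then the cap $K'=K$ gives $d/\sqrt{KT}$ for every $\alpha$. For bounded rewards, the obstruction below therefore comes from variation in the number of candidates. Corollary 1 shows that reward gaps of size $\log K$ have the same effect.

### 5.2 Lower Bound

**Theorem 2 (Lower bound).** Let $B=2$, $\alpha\in[0,2]$ and $d\ge d_0(\alpha)$. There are $\rho$, $\phi$ and $\theta_\circ\in\mathbb R^d$ with the following property. When $\theta^\star=\theta_\circ/\sqrt T$, an RB learner of order $\alpha$ has
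$$\mathbb E\,\mathrm{SubOpt}(T)\ge \frac{c_\alpha\,d}{\sqrt{K_\alpha T}}$$
in each of these cases:

1. its rule is oblivious and $T\ge d^{C}$, where $C$ is absolute;
2. its rule is stable and $T$ is sufficiently large.

The assortment rule may depend on $\rho$ and $\theta^\star$.

**Corollary 1 (One action set for all contexts).** For large $d$, there is an instance in dimension $d+1$, with a fixed action set and $B=1+\log K$, and a sequence of parameters along which every stable RB learner of order $0$ has
$$\liminf_{T\to\infty}\sqrt T\ \mathbb E\,\mathrm{SubOpt}(T)\ge c\max\{d/\sqrt K,\ d^{3/4}\}.$$
For stable rules that always offer the same number of actions, this holds for every choice of weights.

**Discussion of Theorem 2.** Theorems 1 and 2 show that the unweighted loss supports the rate $d/\sqrt{KT}$ exactly when $K=O(\sqrt d)$. At $K=d$, it needs order $\sqrt d$ times as many rankings as the loss of order $1$. The loss of order $2$ needs order $K$ times as many.

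Two restrictions should be kept in mind. First, we claim nothing for unstable rules. Such a rule could, for example, run a second estimator and choose assortments that push the RB minimizer toward it. Second, the instance for $\alpha>1$ uses the fact that every round enters the loss, as it does in [1].

**Proof sketch of Theorem 2.** Take $\alpha=0$. A nearly tied assortment of size $k$ contributes curvature of order $k\Sigma$ and gradient covariance of order $k^2\Sigma$. Consider a coordinate that receives equal curvature from lists of size $k$ and from plain pairs. Its variance is about $k$ times what the pairs alone would give.

Our instance has rich contexts with exponentially many actions, and binary contexts with two. Lists of size $k$ leave a gap of $d/\sqrt{kT}$ on the rich contexts. They also inflate the gap on the binary contexts to $\sqrt{kd/T}$. The two terms balance at $k=\sqrt d$.

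The difficulty is that the learner can change the curvature of its lists, or choose actions that nearly agree on the affected coordinates. We therefore use blocks of coordinates at doubly exponentially spaced scales. A small-ball estimate limits the number of directions that the learner can avoid. It also lets the block dimensions decay geometrically, so no logarithm is lost. The full proof is in Appendix B.

### 5.3 A Counterexample for M-AUPO

**Theorem 3 (Full assortments at the pairwise rate).** Let $d\ge d_0$ and $T\ge d^{C}$, for absolute constants $d_0,C$. Let $4\le\lambda\le d^2$ and $B=12\log(d-1)+1$. There is an instance with a fixed action set on which M-AUPO with the RB loss satisfies all of the following with probability at least $1/4$:
$$\sum_{t=1}^T\frac1{|S_t|}\le\frac{2T}K,\qquad \mathrm{SubOpt}(T)\ge\frac{d-1}{200\sqrt T},\qquad \|\hat\theta_{T+1}-\theta^\star\|^2_{H_{T+1}}\ge cKd .$$

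**Discussion of Theorem 3.** No stability assumption is needed here. Take $K=\lfloor\sqrt d\rfloor$, failure probability $1/10$, a large fixed power of $d$ for $T$, and the prescribed $\lambda\asymp d\log d$. All hypotheses of [1, Theorem 2] then hold. Its second term $e^{6B}d^2/T$ is negligible, and its hidden factors are polylogarithmic in $d$. It would give a gap of $d^{3/4}\,\mathrm{polylog}(d)/\sqrt T$, contradicting Theorem 3. The third inequality similarly contradicts the squared confidence radius $d\,\mathrm{polylog}(d)$ of [1, Proposition D.1].

The proof of that proposition asserts that an average of pairwise likelihood ratios has conditional mean one. This requires each pair's predictor to be fixed before the ranking is drawn. However, the predictor is centered at an iterate that has already been updated on earlier pairs of the same ranking.

In our instance, the greedy rule fills the assortment with one informative action and $K-1$ actions with identical features. The matrix $H_t$ records $K-1$ comparisons, while the information in the ranking stays bounded as $K$ grows. The proof is in Appendix C.

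## 6 Conclusion

Under rank-breaking, the value of a longer list depends on how the loss is normalized. For stable assortment rules, the unweighted loss gains up to $K\asymp\sqrt d$, the pair-averaged loss may gain nothing, and the weight $1/(k-1)$ gains throughout $K\le d$. Two questions remain open here: the optimal rate for unstable rules, and a version of Theorem 1 whose leading constant is polynomial in $B$.

# Appendix

The proofs use four standard lemmas, collected in Appendix D.

## A Proof of Theorem 1

Define
$$\psi(x,A)=\omega_{k_x}\max_{|S|=k_x}\mathrm{tr}(A^{-1}\Sigma(x,S)),\qquad \Psi(A)=\mathbb E_{x\sim\rho}\,\psi(x,A).$$

**Lemma A.1 (Potential bound without a logarithm).** For all $t\ge1$, $\mathbb E\Psi(A_t)\le20d/t$.

*Proof.* Let $M_t=A_{t+1}-A_t$ and $p_t=\mathbb E\Psi(A_t)=\mathbb E\,\mathrm{tr}(A_t^{-1}M_t)$. The sequence $p_t$ is nonincreasing. Since $\mathrm{tr}M_t\le8K^2$, we have $\mathrm{tr}(A_t^{-1}M_t)\le1$.

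We use $u\le2\log(1+u)$ on $[0,1]$, and $\det(I+X)\ge1+\mathrm{tr}X$ for $X\succeq0$. These give
$$mp_{2m}\le\sum_{t=m}^{2m-1}p_t\le2\,\mathbb E\log\frac{\det A_{2m}}{\det A_m}\le2d\log\frac{\mathbb E\,\mathrm{tr}(A_m^{-1}A_{2m})}d\le2d\log\Big(1+\frac{mp_m}d\Big).$$
The third step uses the AM–GM and Jensen inequalities. The last holds because $x_t$ is independent of $A_m$ for $t\ge m$.

Thus $b_m=mp_m/d$ satisfies $b_1\le1$ and $b_{2m}\le4\log(1+b_m)$. As $4\log11<10$, we get $b_m\le10$ at every power of two. Monotonicity of $p_t$ completes the proof. ∎

*Proof of Theorem 1.* Here $O(\cdot)$ may depend on $(d,K,\rho,\phi)$.

**1) Estimation error.** Let $\Sigma_\circ$ be the mean of $\omega_{k_x}\Sigma(x,S)$ over $x\sim\rho$ and a uniform set $S$ of size $k_x$. Almost surely, all feature differences lie in its range. Restricting to that range, we may assume $\Sigma_\circ\succ0$.

Write $A=A_{T+1}$. Then $\|A^{-1}\|\le\Psi(A)/\lambda_{\min}(\Sigma_\circ)$. By Lemma A.1 and Markov's inequality, $A\succeq16K^2I$ except with probability $O(1/T)$. The gap is at most $2$, so the exceptional event contributes $O(1/T)$.

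Condition on contexts for which $A\succeq16K^2I$. Then $\Lambda=A-8K^2I\succeq A/2$. Let $\xi=\hat\theta-\theta^\star$ and $\bar\omega=\max_x\omega_{k_x}$. By Lemmas D.1 and D.2, the linearized error $\xi_0$ satisfies
$$\mathbb E\,\xi_0\xi_0^\top\preceq C\bar\omega A^{-1},\qquad \mathbb E\|\xi-\xi_0\|_A=O\big(\sqrt{\Psi(A)}\big).\tag{A.1}$$

**2) Covering the actions.** Fix a test context $x$ and write $k=k_x$. Let $S$ attain $\psi(x,A)$, and put $v=\psi(x,A)/\omega_k$. The squared $A^{-1}$-distances over pairs of $S$ sum to $kv$. Hence some $a_0\in S$ has total squared distance at most $2v$ to the other members.

Exchanging $a_0$ for an action $b\notin S$ cannot increase the sum. So $b$ is within distance $\sqrt{2v/(k-1)}\le2\sqrt{v/k}$ of some member of $S$. Such a $b$ exists only if $k=K'$. The gap at $x$ is therefore at most
$$2\max_a|(\phi(x,a)-\bar\phi)^\top\xi|\le2\|\xi\|_{\Sigma(x,S)}+4\cdot\mathbf 1\{k=K'\}\sqrt{v/K'}\,\|\xi\|_A .$$
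Since $\Sigma(x,S)\preceq vA$, (A.1) bounds its expectation by
$$C\sqrt{\psi(x,A)}\cdot\sqrt{\bar\omega/\omega_k}\,\Big(1+\mathbf 1\{k=K'\}\sqrt{d/K'}\Big)+O\Big(\sqrt{\psi(x,A)\Psi(A)}\Big).$$

**3) Choice of the cap.** For $\alpha\le1$, the factor multiplying $\sqrt{\psi(x,A)}$ in the first term is at most $C\big(K'^{(1-\alpha)/2}+\sqrt{d/K'}\big)$. For $\alpha>1$, it is at most $CK^{(\alpha-1)/2}\sqrt{d/K}$. Both are at most $C\sqrt{d/K_\alpha}$. Average over $x$ and the training contexts, then apply Jensen's inequality and Lemma A.1. ∎

## B Proof of Theorem 2

In this appendix, multiplicative constants may depend on $\alpha$. The exponents in expressions $d^{C}$ are absolute.

### B.1 Main Proof of Theorem 2

We work with unnormalized features and the parameter $\vartheta/\sqrt T$. The actual instance divides all features by $d^2$ and takes $\theta_\circ=d^2\vartheta$. This rescaling preserves rewards, signs, and the ratio of each coordinate to its standard error.

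**Blocks.** Partition $[d]$ into blocks $I_0,\dots,I_L$ of sizes $n_l$, with scales $s_l$, as follows.

- **(a)** If $\alpha\ge1$, take $L=0$ and $s_0^2=dK_\alpha$.
- **(b)** If $\alpha<1$ and $K_\alpha=K$, take $L=0$ and $s_0^2=d$.
- **(c)** Otherwise put $\gamma=\frac{1-\alpha}{2-\alpha}$, so that $K_\alpha=d^{1-\gamma}$. Let $q=1+\gamma$ and $y_l=\exp(q^l)$, and let $L$ be the largest index with $y_L\le d$. Take $s_0^2=d$ and
$$n_l=\lceil\gamma dq^{-l}/4\rceil,\qquad s_l^2=d^2y_l\qquad(1\le l\le L).$$

In case (c), $\sum_{l\ge1}n_l\le d/4+L$. So $n_0\ge d/2$ in all cases. Set
$$\vartheta_i=K_\alpha^{-1/2}\quad(i\in I_0),\qquad \vartheta_i=q^l(K_\alpha y_l)^{-1/2}\quad(i\in I_l,\ l\ge1).$$
Then $1/d\le\vartheta_i\le K_\alpha^{-1/2}$ for all $i$.

**Contexts.** Let $N=\lceil e^{c_0d}\rceil$, where $c_0=\gamma^3/256$ in case (c) and $c_0=1/4$ otherwise.

- With probability $1/2$, the context is *rich*. It has $N$ actions, whose features $\zeta_a$ are independent $\mathcal N(0,I_d)$ vectors conditioned on $\|\zeta_a\|_2^2\le2d$.
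- For each $l$ and $i\in I_l$, with probability $1/(2d)$ the context is *binary*, with the two features $0$ and $s_le_i$.

**Key lemmas.** The first lemma converts sign errors into suboptimality. The second shows that every design leaves some block noisy.

**Lemma B.1.** The greedy policy of any $\hat\theta$ satisfies
$$\sqrt T\,\mathrm{SubOpt}(T)\ge\frac{cd}{\sqrt{K_\alpha}}\sum_{l=0}^L\frac{|\{i\in I_l:\hat\theta_i<0\}|}{n_l}.$$

**Lemma B.2.** For $T\ge d^C$, there is an event $\mathcal E$ of probability at least $1/2$, determined by the contexts, on which the following hold for all choices of assortments:

1. $\mathsf H,\mathsf G\succeq cI$;
2. in some block, at least a third of the coordinates satisfy $\mathsf V_{ii}\ge c\vartheta_i^2$.

*Proof of Theorem 2.* On $\mathcal E$, Lemma B.2 gives
$$\sum_l\frac1{n_l}\sum_{i\in I_l}\Phi\big(-\vartheta_i/\sqrt{\mathsf V_{ii}}\big)\ge c.$$
Apply Lemma D.3 to the normalized instance, with $\kappa=cd^{-4}$. We obtain
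$$\sum_l\frac1{n_l}\sum_{i\in I_l}\mathbb P(\hat\theta_i<0)\ge\frac c2-(L+1)\,\mathrm{err}_T.$$
The right side is at least $c/4$ in both cases of the theorem. Lemma B.1 completes the proof. ∎

### B.2 Proofs of Lemmas for Theorem 2

*Proof of Lemma B.1.* Suppose $\hat\theta_i<0$ for some $i\in I_l$ with $l\ge1$. The policy then errs in the corresponding binary context. This contributes to $\sqrt T\,\mathrm{SubOpt}(T)$ the amount
$$\frac{s_l\vartheta_i}{2d}=\frac{q^l}{2\sqrt{K_\alpha}}\ge\frac{\gamma d}{8n_l\sqrt{K_\alpha}}.$$

For the rich contexts, let $m_N=\mathbb E\max_a\zeta_{a,1}$ and $b=\sqrt{c_0d}$. Consider the event that a standard Gaussian vector has first coordinate in $[b,b+1]$ and remaining squared norm at most $3d/2$. It shows that $\mathbb P(\zeta_{a,1}\ge b)\ge ce^{-(b+1)^2/2}$. This is much larger than $1/N$, so $m_N\ge c\sqrt d$.

We may assume $\hat\theta\ne0$. Let $u$ and $\hat u$ be the unit vectors along $\vartheta$ and $\hat\theta$. By rotation invariance, the chosen action has mean feature $m_N\hat u$. The rich contexts therefore contribute
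$$\frac{m_N}2\|\vartheta\|_2(1-u^\top\hat u)=\frac{m_N}4\|\vartheta\|_2\|u-\hat u\|_2^2\ge\frac{m_N}{4\|\vartheta\|_2}\sum_{i\in I_0:\ \hat\theta_i<0}\vartheta_i^2 .$$
Now use $\|\vartheta\|_2\le\sqrt{d/K_\alpha}$ and $n_0\ge d/2$. ∎

*Proof of Lemma B.2.*

**1) The event.** We require that each binary context occurs between $T/(4d)$ and $T/d$ times. In case (c) we impose one more condition.

Let $P$ be an orthogonal projection of rank $r$. The density of $\zeta_a$ is at most twice the Gaussian density. A ball of radius $\sqrt{\delta r}$ in $\mathbb R^r$ has volume at most $(2\pi e\delta)^{r/2}$. A union bound over the pairs of a rich context gives
$$\mathbb P\Big(\min_{a\ne b}\|Pz_{ab}\|_2^2\le\delta r\Big)\le N^2(e\delta)^{r/2}.\tag{B.1}$$
For $1\le l\le L$, take $r_l=\lceil n_l/4\rceil$ and $\delta_l=y_l^{-\gamma^2/2}/e$. The right side of (B.1) is then at most $N^2e^{-\gamma^3d/64}\le d^{-4}$.

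Projections of a given rank have a $d^{-3}$-net in operator norm of size at most $d^{Cd^2}$. Since $\|z_{ab}\|_2^2\le8d$, passing to the net changes $\|Pz_{ab}\|_2^2$ by at most $8d^{-2}\le\delta_lr_l/2$. By Hoeffding's inequality, with probability at least $1/2$ the count condition holds together with the following:

> (∗) For each $l\ge1$ and each projection $P$ of rank $r_l$, at most $2T/d^4$ rich rounds have a pair of actions with $\|Pz_{ab}\|_2^2\le\delta_lr_l/2$.

This defines $\mathcal E$.

**2) Reduction to equal rewards.** Replacing $\theta^\star$ by $0$ changes $\mathsf H$ and $\mathsf G$ by at most $d^C/\sqrt T$ in norm. This follows from smoothness of $\mu$, Lemma D.4 and Pinsker's inequality. At $0$, Lemma D.1 gives
$$\mathsf H=\frac1{4T}\sum_t\omega_{|S_t|}\Sigma_t,\qquad\mathsf G\succeq\frac1{12T}\sum_t\omega_{|S_t|}^2\Sigma_t.\tag{B.2}$$
Since $s_l^2\ge d$, the binary rounds alone give $\mathsf H,\mathsf G\succeq cI$. Hence $\mathsf V$ also changes by at most $d^C/\sqrt T$, and it suffices to prove part 2 at $0$.

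Let $k_t=|S_t|$ in rich rounds and $k_t=0$ otherwise. Put $h=\frac1T\sum_tk_t^{2-\alpha}$, so $h\le d^2$. In a rich round, $\mathrm{tr}\,\Sigma_t\le2dk_t$.

**3) Case (a).** The binary rounds give $\mathsf G\succeq cK_\alpha I$, and (B.2) gives $\mathrm{tr}\,\mathsf H\le CdK_\alpha$. Moreover,
$$\mathsf V_{ii}\ge cK_\alpha\|\mathsf H^{-1}e_i\|_2^2\ge cK_\alpha/\mathsf H_{ii}^2.$$
So at least half of the coordinates have $\mathsf V_{ii}\ge c/K_\alpha$.

**4) Short lists: case (b), or case (c) with $h<dy_1$.** Jensen's inequality gives
$$\frac1T\sum_tk_t\le\min\{K,h^{1/(2-\alpha)}\}\le CK_\alpha.$$
Thus $J=\frac1T\sum_t\Sigma_t$ satisfies $\sum_{i\in I_0}J_{ii}\le CdK_\alpha$. With $v=\mathsf H^{-1}e_i$, (B.2) and the Cauchy–Schwarz inequality give
$$1=(e_i^\top\mathsf Hv)^2\le J_{ii}\,v^\top\mathsf Gv=J_{ii}\mathsf V_{ii}.$$
So at least half of the coordinates in $I_0$ have $\mathsf V_{ii}\ge c/K_\alpha$.

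**5) Long lists: case (c) with $dy_l\le h<dy_{l+1}$ for some $1\le l\le L$.** Let $\mathsf G^{\rm r}\preceq\mathsf G$ be the contribution of the rich rounds. Fix a projection $P$ of rank $r_l$. Outside the exceptional rounds of (∗), we have $\mathrm{tr}(P\Sigma_t)\ge k_t\delta_lr_l/8$. Since $3-2\alpha=(2-\alpha)(1+\gamma)$, Jensen's inequality gives
$$\mathrm{tr}(P\mathsf G^{\rm r})\ge c\delta_lr_l\Big(\frac1T\sum_tk_t^{3-2\alpha}-\frac{2K^3}{d^4}\Big)\ge r_l\,g,\qquad g:=c\,\delta_lh^{1+\gamma}.$$
This holds for every such $P$. Hence at most $r_l-1\le n_l/4$ eigenvalues of $\mathsf G^{\rm r}$ are below $g$. Let $E$ be the span of their eigenvectors.

The principal submatrix $\mathsf H_{[l]}$ on $I_l$ has trace at most $C(dh+n_ldy_l)\le Cdh$. So at least $3n_l/4$ of its eigenvalues are at most $\beta:=Cdh/n_l$, for a suitable $C$. By the Schur complement formula, $(\mathsf H^{-1})_{[l]}\succeq(\mathsf H_{[l]})^{-1}$. Thus $(\mathsf H^{-1})_{[l]}$ has at least $3n_l/4$ eigenvalues that are at least $1/\beta$.

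Within the span of their eigenvectors, the condition $\mathsf H^{-1}v\perp E$ defines a subspace of dimension at least $n_l/2$. On this subspace,
$$v^\top\mathsf Vv\ge(\mathsf H^{-1}v)^\top\mathsf G^{\rm r}(\mathsf H^{-1}v)\ge g\,\|(\mathsf H^{-1})_{[l]}\,v\|_2^2\ge g\beta^{-2}\|v\|_2^2.$$
By the Courant–Fischer theorem, $\mathsf V_{[l]}\succeq g\beta^{-2}Q$ for an orthogonal projection $Q$ of rank at least $n_l/2$. The diagonal entries of $Q$ lie in $[0,1]$ and average at least $1/2$. So at least a third of them are at least $1/4$.

Finally, $h<dy_l^{\,q}$ and $q(1-\gamma)=1-\gamma^2$. Therefore
$$\frac g{\beta^2}\ge c\,\delta_l\,q^{-2l}h^{\gamma-1}\ge\frac{c\,y_l^{\gamma^2/2}q^{-2l}}{K_\alpha y_l}\ge\frac{c\,q^{2l}}{K_\alpha y_l}=c\,\vartheta_i^2\qquad(i\in I_l).$$
The last inequality uses $\exp(\gamma^2q^l/2)\ge cq^{4l}$. ∎

### B.3 Proof of Corollary 1

Start from the normalized instance for $\alpha=0$, and modify it as follows.

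- Set $s_0=0$, and add a coordinate $0$ with $\theta^\star_0=\log K$.
- Pad each binary context with $N-2$ actions of feature $-e_0$.
- Halve all context probabilities. Give the remaining probability to a calibration context with features $ae_0/N$, $a\in[N]$.

Every context now has $N$ actions. Lemma B.1 holds with half the constant, because choosing a padding action only increases the gap. In Lemma B.2 we adjust the counts accordingly and evaluate the matrices at the limit $(\log K)e_0$. Rich rounds still have equal rewards at this limit.

For part 1, apply (B.1) with $r=1$ and a sufficiently small $\delta$, together with a finite net of unit vectors. With probability tending to one, every unit vector $u\in\mathbb R^d$ has a constant fraction of rounds that are rich and satisfy $(u^\top z_{ab})^2\ge\delta/2$ for all pairs. Each of the finitely many calibration assortments gives positive curvature and gradient variance in coordinate $0$. Hence $\mathsf H,\mathsf G\succeq\kappa I$ for some $\kappa>0$ independent of $T$. This suffices for Lemma D.3(b).

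In Step 4, only rich rounds contribute to $\mathsf He_i$ for $i\in I_0$, so we define $J$ using those rounds alone. In Step 5, a padded binary round adds at most $s_l^2\big(\frac14+K\dot\mu(\log K)\big)\le\frac54s_l^2$ to the relevant diagonal entry of the Hessian. So the trace bound persists, and the step applies with $\mathsf G^{\rm r}$ acting on coordinates $1,\dots,d$.

The proof of Theorem 2 now gives the stated bound. If all assortments have the same size, the weights do not affect the minimizer. ∎

## C Proof of Theorem 3

### C.1 Main Proof of Theorem 3

**Instance.** Let $n=d-1$, $R=6\log n$, $\varepsilon=n/(5\sqrt T)$ and $\mathcal U=\{\pm n^{-1/2}\}^n$. Coordinates are indexed by $0,\dots,n$. The parameter is $\theta^\star=(2R,\tau)$ with $\tau\in\mathcal U$, so $\|\theta^\star\|_2\le B$. There are $2^n+K$ actions.

Each context $i\in[n]$ has probability $1/(2n)$. Its actions are:

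- a *good* action with feature $(0,\varepsilon u/5)$ for each $u\in\mathcal U$;
- one *probe*, with feature $-e_0/2+\varepsilon e_i$;
- $K-1$ *blanks*, each with feature $-e_0/2$.

A *calibration* context has probability $1/2$. In it, at least $K$ actions have feature $0$, at least $K$ have feature $e_0/B$, and no other features occur.

**Key lemma.** We need only a crude bound on the estimation error.

**Lemma C.1.** For an absolute constant $C_1$, with probability at least $1-1/n$,
$$\|\hat\theta_t-\theta^\star\|_{H_t}^2\le d^{C_1}\log T\qquad\text{for all }t\le T+1.$$

Let $\mathcal E$ be the event that this bound holds and that, at all times, every context count is within $T^{2/3}$ of its mean. For every $\tau$, Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-2/n$. Put $t_0=T/n^4$. Steps 1 and 2 take place on $\mathcal E$.

**1) Coordinate $0$ is learned early.** In a calibration round, consider a set with $m$ actions of one kind and $m'$ of the other. Its value of $f_t$ is a positive multiple of $mm'/(m+m')$. This increases in both arguments, so $K$ actions are offered, of both kinds.

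Each such round adds at least $e_0e_0^\top/(6B^2)$ to $H_t$. For $t>t_0$, calibration rounds have therefore contributed at least $\frac t{18B^2}e_0e_0^\top$. Lemma C.1 and $T\ge d^C$ then give $|\hat\theta_{t,0}-2R|\le1$.

**2) After $t_0$, every non-calibration round offers the probe and all blanks.** We argue by induction on $t>t_0$. Let
$$\nu_t=\lambda+\frac{(K-1)\varepsilon^2t}{8n}.$$
For $T\ge d^C$ we have $2\varepsilon B\le1/2$. So $\dot\mu\in[1/5,1/4]$ on probe–blank pairs, throughout $\Theta$.

The rounds up to $t_0$ add at most $t_0K^2\varepsilon^2\le1$ to each $(H_t)_{ii}$ with $i\ge1$. By the induction hypothesis, each later visit to context $i$ adds between $1/5$ and $1/4$ times $(K-1)\varepsilon^2e_ie_i^\top$. The number of these visits is within $t_0+T^{2/3}+1$ of $t/(2n)$, and $K\varepsilon^2(t_0+T^{2/3}+1)\le1$. Since $\lambda\ge4$, we obtain
$$H_t\succeq\mathrm{diag}\Big(\frac t{18B^2},\frac{\nu_t}2,\dots,\frac{\nu_t}2\Big),\qquad(H_t)_{ii}\le2\nu_t\quad(i\ge1).\tag{C.1}$$

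Also $\varepsilon^2/\nu_t\ge1/(100T)$. The scores in context $i$ now compare as follows.

- A probe–blank pair has score $s\ge\varepsilon^2/(10\nu_t)$, since $(H_t^{-1})_{ii}\ge1/(H_t)_{ii}$.
- Two blanks have score $0$.
- Two good actions have score at most $\frac14\big(\frac{2\varepsilon}5\big)^2\frac2{\nu_t}<s$.
- A good action paired with a probe or blank has estimated reward difference at least $R-1$. Its score is at most
$$e^{1-R}\Big(\frac{18B^2}{4t_0}+\frac{8\varepsilon^2}{\nu_t}\Big)\le\frac{CB^2}{n^2}\cdot\frac{\varepsilon^2}{\nu_t}<\frac sK .$$

The greedy rule thus starts with the probe and a blank. Suppose it holds the probe and $m$ blanks. Another blank raises the total score by $s$, while a good action raises it by less. Adding the blank increases $f_t$ from $\frac m{m+1}s$ to $\frac{m+1}{m+2}s$. So the rule adds all $K-1$ blanks, which completes the induction.

In particular, (C.1) also holds at $T+1$, and $\sum_t1/|S_t|\le T/K+t_0\le2T/K$.

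**3) These rankings carry little information.** We use Assouad's method. Flipping $\tau_j$ changes the reward of the probe in context $j$ by $2\varepsilon/\sqrt n$. It changes the reward of each good action by $2\varepsilon/(5n)$, and changes no other reward.

By Step 2, the expected number of good actions offered is at most $Kt_0+2KT/n\le3T$. By Lemma D.4 and the chain rule, the KL divergence between the two laws of the whole interaction is at most
$$\frac T{2n}\cdot\frac{4\varepsilon^2}n+3T\cdot\frac{4\varepsilon^2}{25n^2}<\frac18 .$$
Their total variation distance is at most $1/4$. So for uniform $\tau$, every estimator gets an expected fraction of at least $3/8$ of the signs wrong.

For context $i$, let $\hat u(i)\in\mathcal U$ index the good action chosen by the final policy. If the policy chooses a probe or blank, let $\hat u(i)$ index any good action of largest estimated reward. Let $F\in[0,1]$ be the fraction of signs on which $\hat u(i)$ and $\tau$ differ, averaged over $i$.

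Some $\tau$ has $\mathbb EF\ge3/8$, and hence $\mathbb P(F\ge1/8)\ge2/7$. For large $n$, the event $\mathcal E\cap\{F\ge1/8\}$ has probability at least $1/4$. Probes and blanks are worse than every good action, so on this event
$$\mathrm{SubOpt}(T)\ge\frac12\cdot\frac{2\varepsilon}5F\ge\frac n{200\sqrt T}.$$
A wrong sign in coordinate $j$ implies $|\hat\theta_{T+1,j}-\tau_j|\ge n^{-1/2}$. By (C.1),
$$\|\hat\theta_{T+1}-\theta^\star\|^2_{H_{T+1}}\ge\nu_{T+1}F/2\ge cKd.\qquad∎$$

### C.2 Proof of Lemma C.1

Let $W_t=\|\hat\theta_t-\theta^\star\|^2_{H_t}$, and let $u_t$ be the largest $\|z\|_{H_t^{-1}}$ over pairs in $S_t$. The update (1) is the $\tilde H$-projection of $\theta-\eta\tilde H^{-1}g$ onto $\Theta$. Projections are nonexpansive and $\tilde H\succeq H_t$. Hence $\|\theta^+-\theta\|_{\tilde H}\le\eta u_t$ and
$$\|\theta^+-\theta^\star\|_{\tilde H}^2\le\|\theta-\theta^\star\|^2_{\tilde H}-2\eta g^\top(\theta-\theta^\star)+\eta^2u_t^2 .$$

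For any offered pair $z$, one update moves $z^\top\theta$ by at most $\eta u_t^2$. Also $|z^\top(\theta-\theta^\star)|\le4B$. The matrix $\tilde H-H_t$ is a sum of at most $K^2$ terms $zz^\top$ with coefficients in $[0,\eta/4]$. Replacing $\tilde H$ by $H_t$ on both sides therefore costs at most $CB^3K^2u_t^2$.

Sum over the round and add the Hessians that form $H_{t+1}$. Then replace every iterate by $\hat\theta_t$ in the gradient and Hessian terms, which are Lipschitz in the scalars $z^\top\theta$. Write $a_z=z^\top\hat\theta_t$ and $b_z=z^\top\theta^\star$, and let $Y_z\in\{0,1\}$ be the outcome of the pair in a fixed orientation. We get
$$W_{t+1}\le W_t+\sum_z\Big[\dot\mu(a_z)(a_z-b_z)^2-2\eta(\mu(a_z)-Y_z)(a_z-b_z)\Big]+C(BK)^4u_t^2 .$$

Given the past and $(x_t,S_t)$, the mean of $Y_z$ is $\mu(b_z)$. The inequality $|\ddot\mu|\le\dot\mu$ implies
$$(\mu(a)-\mu(b))(a-b)\ge\frac{\dot\mu(a)(a-b)^2}{1+|a-b|}.$$
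Since $2\eta\ge1+4B$, each bracket has nonpositive conditional mean.

Next, $\det H_{t+1}\ge(1+e^{-2B}u_t^2/4)\det H_t$. It follows that, surely,
$$\sum_tu_t^2\le U:=8e^{2B}d\log(1+K^2T).$$
So $W_t+C(BK)^4\big(U-\sum_{s<t}u_s^2\big)$ is a nonnegative supermartingale. Its initial value is at most $4B^2\lambda+C(BK)^4U\le d^{C_1-1}\log T$. Ville's maximal inequality proves the lemma. ∎

## D Technical Lemmas

**Lemma D.1 (Curvature and noise).** Given $(x_t,S_t)$ with $|S_t|=k$, the gradient $\nabla\ell_t(\theta^\star)$ has mean zero and covariance at most $\omega_k^2\Sigma_t/2$. If all rewards in $S_t$ are equal, the Hessian at $\theta^\star$ is $\omega_k\Sigma_t/4$ and the covariance is $\frac{k+1}{12k}\omega_k^2\Sigma_t$.

*Proof.* By the exponential representation, $\mathbb P(a\succ b)=\mu(z_{ab}^\top\theta^\star)$, and disjoint pairs are independent. Each pair meets $2k-3$ pairs, including itself. Hence
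$$\mathrm{Var}(v^\top\nabla\ell_t)\le\frac{2k-3}4w_k^2\sum_{\{a,b\}}(v^\top z_{ab})^2\le\frac{\omega_k^2}2v^\top\Sigma_tv.$$
For equal rewards, the gradient is $w_k\sum_a\big(R_a-\frac{k+1}2\big)\phi(x_t,a)$, where the ranks $R_a$ form a uniform permutation. Their covariance is $\frac{k(k+1)}{12}(I-\mathbf 1\mathbf 1^\top/k)$. The Hessian formula follows from $\dot\mu(0)=1/4$. ∎

**Lemma D.2 (Linearization).** Suppose $\|\theta^\star\|_2\le B-1/2$ and $\Lambda=\sum_t\omega_{|S_t|}\Sigma_t\succ0$. Let $Z=\sum_t\nabla\ell_t(\theta^\star)$ and $\xi_0=-(T\mathsf H)^{-1}Z$. Then
$$\|\hat\theta-\theta^\star-\xi_0\|_\Lambda\le C_B\|\Lambda^{-1}\|^{1/2}\|Z\|^2_{\Lambda^{-1}}.$$

*Proof.* On $\Theta$, the Hessian of the total loss lies between $c_B\Lambda$ and $\Lambda/4$. So both $\xi=\hat\theta-\theta^\star$ and $\xi_0$ have $\Lambda$-norm at most $C_B\|Z\|_{\Lambda^{-1}}$. It suffices to prove
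$$\|\xi-\xi_0\|_\Lambda\le C_B\|\xi\|_2\|Z\|_{\Lambda^{-1}}.$$
This is immediate if $\|\xi\|_2\ge1/2$. Otherwise $\hat\theta$ is an interior point, so $Z+\bar H\xi=0$, where $\bar H$ is the mean Hessian along the segment from $\theta^\star$ to $\hat\theta$. Then $\xi-\xi_0=(T\mathsf H)^{-1}(T\mathsf H-\bar H)\xi$. The bound follows from $\pm(T\mathsf H-\bar H)\preceq\|\xi\|_2\Lambda$. ∎

**Lemma D.3 (Gaussian approximation).** Suppose $\|\theta^\star\|_2\le B-1/2$, and $\mathsf H,\mathsf G\succeq\kappa I$ on an event $\mathcal E\in\mathcal F_0$, where $0<\kappa\le1$. Define
$$\mathrm{err}_T=\max_i\sup_y\Big|\mathbb P\big(\mathcal E,\ \sqrt T(\hat\theta_i-\theta_i^\star)<y\big)-\mathbb E\big[\mathbf 1_{\mathcal E}\Phi(y/\sqrt{\mathsf V_{ii}})\big]\Big|.$$

(a) For an oblivious rule, $\mathrm{err}_T\le C_B(d/\kappa)^CT^{-1/4}$.

(b) For a stable rule with $d,B,\kappa$ fixed, $\mathrm{err}_T\to0$.

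*Proof.* The gradients have norm at most $4K^2$. They are martingale differences for the filtration that starts at $\mathcal F_0$ and reveals one ranking at a time. On $\mathcal E$, Lemma D.2 shows that $\sqrt T(\hat\theta-\theta^\star)$ equals $-\mathsf H^{-1}Z/\sqrt T$ plus a remainder of expected norm at most $C_B(d/\kappa)^CT^{-1/2}$. Also $\mathsf V_{ii}$ and $1/\mathsf V_{ii}$ are at most $(d/\kappa)^C$ on $\mathcal E$.

(a) Given $\mathcal F_0$, the matrices are fixed and the gradients are independent. Apply the Berry–Esseen theorem to the main term, and Markov's inequality at level $T^{-1/4}$ to the remainder.

(b) Let $\bar{\mathsf H},\bar{\mathsf G}$ be the conditional means given $\mathcal F_0$, and let $\bar{\mathsf V}=\bar{\mathsf H}^{-1}\bar{\mathsf G}\bar{\mathsf H}^{-1}$. By stability, we may replace $\mathsf H,\mathsf V$ by $\bar{\mathsf H},\bar{\mathsf V}$.

On $\mathcal E$, the martingale $e_i^\top\bar{\mathsf H}^{-1}Z/\sqrt{T\bar{\mathsf V}_{ii}}$ has increments $O(T^{-1/2})$, and its predictable variation tends to $1$ in probability. These conditions imply convergence to $\mathcal N(0,1)$ [14, Corollary 3.1]. They remain true after conditioning on $\mathcal F_0$-measurable subevents of $\mathcal E$ whose probabilities are bounded away from zero. Partitioning the bounded range of $\bar{\mathsf V}_{ii}$ into short intervals gives the claim. ∎

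**Lemma D.4 (KL divergence between rankings).** If the reward of each $a\in S$ changes by $\Delta_a\in[-1,1]$, the KL divergence between the two PL laws is at most $\sum_a\Delta_a^2$.

*Proof.* The underlying exponential vectors have divergence $\sum_a(e^{\Delta_a}-1-\Delta_a)\le\sum_a\Delta_a^2$. The ranking is a function of that vector. ∎

## E Additional Discussion: The Active Learning Setting

In [1, Appendix G.2], the learner also chooses the contexts, and is judged by its largest gap over all contexts. In this setting, multiple options do not help in the worst case, whatever loss is used.

**Proposition E.1.** Let $d\ge8$ and $T\ge d^2$, and let $K\ge2$ be arbitrary. For every adaptive learner, there is an instance with $\|\theta^\star\|_2\le1$ on which its worst-case gap is at least $d/(46\sqrt T)$ with probability at least $1/6$.

*Proof.* The contexts are the vectors $x\in\{\pm d^{-1/2}\}^d$. In context $x$, one action has feature $x$ and $K-1$ actions have feature $0$. Let $\theta^\star=\Delta\tau$, with $\tau$ uniform on $\{\pm1\}^d$ and $\Delta^2=d/(32T)$.

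By Lemma D.4, flipping one sign gives total KL divergence at most $4T\Delta^2/d=1/8$. As in Appendix C, every estimator of $\tau$ has expected Hamming error at least $3d/8$.

Call $\tau'$ *compatible* with the output policy if the policy's worst-case gap under $\Delta\tau'$ is below $\Delta\sqrt d/8$. Suppose that $\tau$ and $\tau'$ differ in $m$ places. Choose $x$ to agree in sign with $\tau$ in those places, and to split agreements and disagreements as evenly as possible elsewhere. Then
$$x^\top\tau\ge\frac{m-1}{\sqrt d},\qquad x^\top\tau'\le-\frac{m-1}{\sqrt d}.$$
The policy must err at $x$ under one of the two parameters. So if both are compatible, then $m\le d/8+1\le d/4$.

Estimate $\tau$ by any compatible vector, if one exists. Let $p$ be the probability that $\tau$ itself is incompatible. Then $3d/8\le(1-p)d/4+pd$, so $p\ge1/6$. Finally, $\Delta\sqrt d/8\ge d/(46\sqrt T)$. ∎

On this instance, the greedy RB rule always offers all $K$ actions, by the computation in Step 2 of Appendix C.1. Taking $B=1$, $K=\lfloor\sqrt d\rfloor$ and $T=d^4$ shows that Theorem G.2 of [1] also fails as stated.
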